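# A short proof of the probabilistic feasibility guarantee for solution sets to uncertain variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabiani, Margellos and Goulart gave an a-posteriori bound on the probability that an unseen constraint invalidates some solution to a scenario-based variational inequality. Their proof combines a general theorem of the scenario approach with a geometric lemma asserting that the solution sets are nested. We prove the same bound in three short paragraphs, using only the definition of a solution, independence and a union bound. The proof needs no convexity, compactness, continuity or monotonicity, and no condition on affine hulls. We also show that the nesting lemma can fail under its stated assumptions, as can two variants of the bound that depend on it. We recover all three under an additional hypothesis.

## 1. Introduction

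Variational inequalities (VIs) give a common description of optimality conditions, Nash equilibria and traffic equilibria [4]. Given a set $\mathcal X\subseteq\mathbb R^n$ and a mapping $F:\mathcal X\to\mathbb R^n$, the solution set to the VI on a subset $\mathcal C\subseteq\mathcal X$ is

$$
\mathrm{SOL}(\mathcal C):=\{x\in\mathcal C\mid (y-x)^\top F(x)\ge 0\ \text{ for all } y\in\mathcal C\}. \tag{1}
$$

When the constraints are uncertain, one can build $\mathcal C$ from sampled scenarios and ask how likely it is that every solution survives one more scenario. The main theorem of Fabiani, Margellos and Goulart [1, Th. 1] answers this in terms of the number of samples needed to reproduce the solution set.

We show that this theorem requires no knowledge of the geometry of that set. An added constraint leaves fewer inequalities to check in (1), so a solution is lost exactly when it becomes infeasible. The constraint may also create new solutions, but these play no role in the bound.

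### 1.1 Literature review and main contributions

The proof in [1] has three ingredients:

1. existence, compactness and convexity results for pseudomonotone VIs [1, Lemmas 1–2];
2. a nesting lemma, argued through an affine change of coordinates, relative interiors and a passage to the limit [1, Lemma 4];
3. the theorem of Campi, Garatti and Ramponi [5, Th. 1], which is quoted without proof.

The companion paper [2] follows the same route for aggregative games, and [3] applies the theorem to traffic equilibria under the same affine hull assumption. We know of no earlier proof that avoids the nesting step.

The probabilistic half of our argument is not new. It is the sample compression argument of Littlestone and Warmuth [6] (see also [7]), which also underlies [5, Th. 1], and we write it out in full. Treating a whole set as the decision, and testing whether it lies in the new constraint set, appears in [1] and earlier in Pantazis, Fele and Margellos [8], where the set is the feasible region. The fact that a solution survives whenever it stays feasible is the easy inclusion in [1, Lemma 4]. Our simplification is that this inclusion suffices.

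Sharper risk bounds are known for decision rules with additional consistency or ordering properties [9, 10]. We do not assume these properties.

The contributions are as follows:

- We give a self-contained proof of [1, Th. 1], with the same bound and none of its three standing assumptions. Ingredient 1 disappears, ingredient 2 is replaced by a one-line observation, and ingredient 3 is replaced by a direct computation.
- We give a monotone affine VI that satisfies all the standing assumptions of [1] but whose solution sets are not nested. It also separates the theorem from two nearby statements that are false.
- We give a short proof of nesting, and of those two statements, under an additional hypothesis.

### 1.2 Paper organization

The theorem is stated in §2 and proved in §3. Nesting and its consequences are examined in §4, which the proof does not use.

### 1.3 Notation

We write $|I|$ for the cardinality of a finite set and $\mathrm{aff}(\mathcal S)$ for the affine hull of $\mathcal S$. The mapping $F$ is *pseudomonotone* if $(x-y)^\top F(y)\ge0$ implies $(x-y)^\top F(x)\ge0$, for all $x,y\in\mathcal X$. All references to [1] concern its arXiv version.

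## 2. Problem statement and main result

As in [1], all events and random quantities below are assumed measurable.

### 2.1 Uncertain VIs and scenario-based formulation

Let $(\Delta,\mathcal D,\mathbb P)$ be a probability space, and let each $\delta\in\Delta$ determine a constraint set $\mathcal X_\delta\subseteq\mathbb R^n$. The sets $\mathcal X$, $\mathcal X_\delta$ and the mapping $F$ are arbitrary.

Fix $K\ge1$, put $\mathcal K:=\{1,\dots,K\}$, and draw a multisample $\delta_K=(\delta^{(1)},\dots,\delta^{(K)})$ with law $\mathbb P^K$. The scenario-based VI has feasible set and solution set

$$
\mathcal X_{\delta_K}:=\mathcal X\cap\bigcap_{i\in\mathcal K}\mathcal X_{\delta^{(i)}},
\qquad
\Omega_{\delta_K}:=\mathrm{SOL}(\mathcal X_{\delta_K}).
$$

Keeping only the samples indexed by $I\subseteq\mathcal K$ gives the solution set

$$
\Omega_I:=\mathrm{SOL}\Big(\mathcal X\cap\bigcap_{i\in I}\mathcal X_{\delta^{(i)}}\Big).
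$$

With no samples, the solution set is $\Omega_{\delta_0}:=\mathrm{SOL}(\mathcal X)$.

### 2.2 Robustness certificates for solution sets

Let $\Omega_\delta:=\mathrm{SOL}(\mathcal X_{\delta_K}\cap\mathcal X_\delta)$ be the solution set once a further realization $\delta$ has been drawn.

**Definition 1** (Violation probability [1, Def. 1]). The violation probability of $\Omega_{\delta_K}$ is the probability that some solution is lost:

$$
V(\Omega_{\delta_K}):=\mathbb P\{\delta\in\Delta\mid\Omega_{\delta_K}\not\subseteq\Omega_\delta\}.
$$

In [1], the set $\Omega_\delta$ is introduced only in words. We use the meaning it has in the proof of the theorem [1, §3.3], where $\delta$ is appended to $\delta_K$. The other possible meaning, in which $\delta$ replaces $\delta_K$, makes the theorem false (see §4.1).

**Definition 2** (Support subsample [5, Def. 2]). A set $I\subseteq\mathcal K$ indexes a support subsample of $\delta_K$ if $\Omega_I=\Omega_{\delta_K}$.

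Let $\Upsilon_K$ be any rule that assigns such an index set to each multisample, and put $s_K:=|\Upsilon_K(\delta_K)|$. The support subsample need not be minimal or unique.

**Theorem 1.** *Let $\beta\in(0,1)$, and let $\varepsilon:\{0,\dots,K\}\to[0,1]$ satisfy*

$$
\varepsilon(K)=1,\qquad \sum_{h=0}^{K-1}\binom Kh(1-\varepsilon(h))^{K-h}=\beta. \tag{2}
$$

*Then, for every $\mathbb P$ and every $\Upsilon_K$,*

$$
\mathbb P^K\{\delta_K\in\Delta^K\mid V(\Omega_{\delta_K})>\varepsilon(s_K)\}\le\beta. \tag{3}
$$

This is [1, Th. 1] with its standing assumptions removed.

## 3. Proof of Theorem 1 and discussion

*Proof.* For a set $\mathcal S$, write $R(\mathcal S):=\mathbb P\{\delta\mid\mathcal S\not\subseteq\mathcal X_\delta\}$. A point $x\in\Omega_{\delta_K}$ satisfies $(y-x)^\top F(x)\ge0$ for all $y\in\mathcal X_{\delta_K}$, hence for all $y\in\mathcal X_{\delta_K}\cap\mathcal X_\delta$. It therefore belongs to $\Omega_\delta$ if and only if it belongs to $\mathcal X_\delta$, and so

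$$
V(\Omega_{\delta_K})=R(\Omega_{\delta_K}). \tag{4}
$$

For each fixed $I\subsetneq\mathcal K$, consider the event

$$
E_I:=\big\{R(\Omega_I)>\varepsilon(|I|)\ \text{ and }\ \Omega_I\subseteq\mathcal X_{\delta^{(j)}}\text{ for all } j\in\mathcal K\setminus I\big\}.
$$

Given the samples indexed by $I$, the set $\Omega_I$ is fixed, and the $K-|I|$ inclusions hold independently, each with probability $1-R(\Omega_I)$. Hence

$$
\mathbb P^K(E_I)=\mathbb E\Big[\mathbf 1_{\{R(\Omega_I)>\varepsilon(|I|)\}}\,(1-R(\Omega_I))^{K-|I|}\Big]\le(1-\varepsilon(|I|))^{K-|I|}.
$$

Now suppose that $V(\Omega_{\delta_K})>\varepsilon(s_K)$, and take $I=\Upsilon_K(\delta_K)$. Then $I\ne\mathcal K$, because $\varepsilon(K)=1$. The set $\Omega_I=\Omega_{\delta_K}$ lies in every $\mathcal X_{\delta^{(j)}}$, so by (4) the event $E_I$ occurs. The event in (3) is thus contained in the union of the $E_I$, and its probability is at most

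$$
\sum_{I\subsetneq\mathcal K}\mathbb P^K(E_I)\le\sum_{h=0}^{K-1}\binom Kh(1-\varepsilon(h))^{K-h}=\beta. \qquad\square
$$

By (4), the theorem certifies feasibility as well. With confidence at least $1-\beta$, the probability that a new constraint excludes some point of $\Omega_{\delta_K}$ is at most $\varepsilon(s_K)$.

**Remark 1.** In [1], the map from multisamples to solution sets is denoted by $\Theta_K$. The proof is unchanged for any maps $\Theta_p$, $0\le p\le K$, that return only a subset of the corresponding solution set, such as the output of a particular solver. One replaces $\Omega_I$ by $\Theta_{|I|}((\delta^{(i)})_{i\in I})$ and $\Omega_{\delta_K}$ by $\Theta_K(\delta_K)$ throughout, including in Definitions 1 and 2.

## 4. The case of nested solution sets

The standing assumptions of [1] are the following.

- **(A1)** The set $\mathcal X_{\delta_K}$ is nonempty, compact and convex, for all $K\ge0$ and all $\delta_K$.
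- **(A2)** The mapping $F$ is continuous and pseudomonotone.
- **(A3)** $\mathrm{aff}(\Omega_{\delta_K})=\mathrm{aff}(\Omega_{\delta_0})$, for all $K\ge1$ and all $\delta_K$.

Under these assumptions, [1, Lemma 4] asserts that, for all $K\ge 0$, $\delta_K$ and $\delta$,

$$
\Omega_\delta=\Omega_{\delta_K}\cap\mathcal X_\delta. \tag{5}
$$

This identity would make $V$ equal to both of

$$
\begin{aligned}
V_{\rm change}&:=\mathbb P\{\delta\mid\Omega_\delta\ne\Omega_{\delta_K}\},\\
V_{\rm single}&:=\mathbb P\{\delta\mid\Omega_{\delta_K}\not\subseteq\mathrm{SOL}(\mathcal X\cap\mathcal X_\delta)\}.
\end{aligned}
$$

The first appears in the informal restatement that follows Theorem 1 in [1]. The second is the alternative reading of Definition 1 mentioned in §2.2.

### 4.1 A counterexample

It was noted in [2, Fig. 1] that a new constraint can create solutions. The next example shows that (A3) does not prevent this.

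**Proposition 1.** *Assumptions (A1)–(A3) do not imply (5). Nor do they imply (3) with $V$ replaced by $V_{\rm single}$ or by $V_{\rm change}$.*

*Proof.* Let $\delta$ be uniform on $\Delta=\{2,3\}$, and take

$$
\mathcal X=[-1,1]\times[0,1]^2,\qquad F(x)=(-x_2-x_3,\ x_1,\ x_1),\qquad \mathcal X_\delta=\{x\in\mathbb R^3\mid x_\delta\le0\}.
$$

Every feasible set is a nonempty compact box, so (A1) holds. The mapping $F$ is linear and skew-symmetric, hence monotone, so (A2) holds. Moreover,

$$
(y-x)^\top F(x)=x_1(y_2+y_3)-y_1(x_2+x_3).
$$

The point $y=(1,0,0)$ is always feasible, which forces $x_2=x_3=0$ at any solution. The remaining condition is $x_1(y_2+y_3)\ge0$ for all feasible $y$. It is vacuous if both values of $\delta$ have been sampled, and otherwise it says $x_1\ge0$. Thus, for all $K\ge0$,

$$
\Omega_{\delta_K}=\begin{cases}[-1,1]\times\{0\}^2&\text{if both values occur in }\delta_K,\\ [0,1]\times\{0\}^2&\text{otherwise.}\end{cases}
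$$

So (A3) holds and (5) fails. Let $\Upsilon_K$ return the first index of each value in the first case, and the empty set in the second.

For $V_{\rm single}$, fix any $\beta\in(0,1)$ and take $K\ge3$ with $1-2^{1-K}>\beta$. Choose $\varepsilon$ so that each summand in (2) equals $\beta/K$, which gives $\varepsilon(2)<1$. Both values occur with probability $1-2^{1-K}>\beta$. In that case $s_K=2$ and $V_{\rm single}=1>\varepsilon(2)$.

For $V_{\rm change}$, fix any $K\ge1$ and take $2^{-K}<\beta<2^{1-K}$. Put $\varepsilon(0)=1-\beta^{1/K}<1/2$ and $\varepsilon(h)=1$ for $h\ge1$, so that (2) holds. Only one value occurs with probability $2^{1-K}>\beta$. In that case $s_K=0$ and $V_{\rm change}=1/2>\varepsilon(0)$. $\square$

No solution is ever lost in this example, so $V=0$, in agreement with Theorem 1.

**Remark 2.** Part (ii) of the proof of [1, Lemma 4] moves from a relative interior point $x^\star$ of the new solution set towards a point $\bar y$ of the old feasible set, and asserts that a short step stays feasible. This can fail when $\bar y$ lies outside the affine hull of the solutions. In the example, draw $2$ and then $3$, and take $x^\star=(-\tfrac12,0,0)$ and $\bar y=(0,0,1)$. The segment between them meets the new feasible set only at $x^\star$.

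### 4.2 Sufficient conditions for nesting

Following Crouzeix, Marcotte and Zhu [11], a pseudomonotone mapping $F$ is called pseudomonotone$_*$ if, for all $x,z\in\mathcal X$,

$$
(x-z)^\top F(x)=(x-z)^\top F(z)=0\ \Longrightarrow\ F(x)=cF(z)\ \text{ for some } c>0.
$$

This class contains every $F(x)=Mx+q$ with $M$ symmetric and positive semidefinite, since $(x-z)^\top M(x-z)=0$ then gives $Mx=Mz$. In particular, it contains the mapping in the case study of [1, §5.2]. Case (ii) below uses the cutting-plane argument for which the class was introduced.

**Proposition 2.** *Let $F$ be pseudomonotone and let (A3) hold. Suppose that either*

1. *[case (i)] $\mathcal X\subseteq\mathrm{aff}(\Omega_{\delta_0})$, or*
2. *[case (ii)] $F$ is pseudomonotone$_*$.*

*Then (5) holds and $V_{\rm change}=V_{\rm single}=V(\Omega_{\delta_K})$, so Theorem 1 applies to all three quantities.*

*Proof.* Let $\mathcal C\subseteq\mathcal X$ and $x,y\in\mathrm{SOL}(\mathcal C)$. Then $(y-x)^\top F(x)\ge0$ and $(x-y)^\top F(y)\ge0$. By pseudomonotonicity, the second inequality forces equality in the first. Since that expression is affine in $y$,

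$$
(y-x)^\top F(x)=0\quad\text{for all } x\in\mathrm{SOL}(\mathcal C),\ y\in\mathrm{aff}(\mathrm{SOL}(\mathcal C)). \tag{6}
$$

Let $x\in\Omega_{\delta_K}$. We claim that $x\in\Omega_{\delta_0}$. In case (i), this follows at once from (A3) and (6). In case (ii), pick $z\in\Omega_{\delta_0}$, which exists by (A3) because $\Omega_{\delta_K}$ contains $x$. By (A3) and (6), we have $(x-z)^\top F(x)=(x-z)^\top F(z)=0$. Hence $F(x)=cF(z)$ with $c>0$, and

$$
(y-x)^\top F(x)=c\,(y-z)^\top F(z)\ge0\quad\text{for all } y\in\mathcal X.
$$

This proves the claim. Conversely, every point of $\Omega_{\delta_0}\cap\mathcal X_{\delta_K}$ belongs to $\Omega_{\delta_K}$ by (1). Therefore $\Omega_{\delta_K}=\Omega_{\delta_0}\cap\mathcal X_{\delta_K}$ for every multisample of every length.

Applied to $\delta_K$ with $\delta$ appended, this gives (5). Applied to $\delta$ alone, it gives $\mathrm{SOL}(\mathcal X\cap\mathcal X_\delta)=\Omega_{\delta_0}\cap\mathcal X_\delta$. Each of the three violation events is therefore equal to $\{\delta\mid\Omega_{\delta_K}\not\subseteq\mathcal X_\delta\}$. $\square$

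## 5. Concluding remarks

The certificate of [1] rests on two facts: a solution is lost only by becoming infeasible, and a set determined by some of the samples is independent of the others. It therefore holds for arbitrary mappings and constraint sets. Structural assumptions are needed only to control the creation of new solutions. For that purpose (A1)–(A3) are not enough, but they suffice together with either condition of Proposition 2.

## References

[1] F. Fabiani, K. Margellos, P. J. Goulart. Probabilistic feasibility guarantees for solution sets to uncertain variational inequalities. arXiv:2005.09420.

[2] F. Fabiani, K. Margellos, P. J. Goulart. On the robustness of equilibria in generalized aggregative games. arXiv:2005.09408.

[3] F. Fabiani. Pursuing robust decisions in uncertain traffic equilibrium problems. arXiv:2103.12585.

[4] F. Facchinei, J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

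[5] M. C. Campi, S. Garatti, F. A. Ramponi. A general scenario theory for nonconvex optimization and decision making. *IEEE Transactions on Automatic Control* 63 (2018), 4067–4078.

[6] N. Littlestone, M. K. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

[7] S. Floyd, M. K. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning* 21 (1995), 269–304.

[8] G. Pantazis, F. Fele, K. Margellos. A posteriori probabilistic feasibility guarantees for Nash equilibria in uncertain multi-agent games. arXiv:2003.11307.

[9] S. Garatti, M. C. Campi. Non-convex scenario optimization. *Mathematical Programming*, doi:10.1007/s10107-024-02074-3.

[10] G. C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351.

[11] J.-P. Crouzeix, P. Marcotte, D. Zhu. Conditions ensuring the applicability of cutting-plane methods for solving variational inequalities. *Mathematical Programming* 88 (2000), 521–539.
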